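# Optimal Linearization of Stochastic Integrals of Empirical-Type Processes, with Applications to Censored Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Ying bounded the error made when a stochastic integral of empirical-type processes is replaced by its nonrandom counterpart. For the integrands of censored rank regression we show that this error is a sum of independent centered variables plus a much smaller remainder. The remainder is $O(\log^3 n)$ for bounded smooth scores, and $O(n^\theta\log^{1-\theta}n)$ for scores with singularities of order $0<\theta<1$. The bound is uniform over all regression parameters and over the whole line, requires no tail weights, and is optimal for $\theta>0$. As applications we obtain asymptotic linearity of unmodified rank statistics with unbounded scores under arbitrary censoring, and Bahadur representations with remainders as small as $n^{-1}\log^3 n$.

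*Key words and phrases:* Empirical processes, stochastic integrals, Love–Young inequality, Bahadur representation, censored regression.

## 1. INTRODUCTION

In the censored regression model the responses are

$$y_i=\beta'x_i+e_i\qquad(i=1,2,\dots),\tag{1.1}$$

and one observes $x_i\in\mathbb R^d$, $z_i=y_i\wedge t_i$ and $\delta_i=1\{y_i\le t_i\}$. The pairs $(x_i,t_i)$ are independent. The $e_i$ are i.i.d. and independent of these pairs.

Let $\hat F_b$ be the Kaplan–Meier estimator computed from the residuals $Z_i(b)=z_i-b'x_i$, and put $\hat F_b^\circ(s)=\{\hat F_b(s-)+\hat F_b(s)\}/2$. Let $\bar x_b(s)$ be the mean of those $x_j$ for which $Z_j(b)\ge s$. A rank estimator with score function $\psi$ is an approximate zero of

$$S_n(b)=\sum_{i=1}^n\delta_i\,\psi\big(\hat F_b^\circ(Z_i(b))\big)\{x_i-\bar x_b(Z_i(b))\}.\tag{1.2}$$

Each coordinate of $S_n(b)$ is a difference of two integrals of random functions with respect to marked counting processes.

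The main theorem of Lai and Ying [8, Theorem 2] compares such an integral with a nonrandom one. The error is $O(n^{1/2+\xi+\epsilon})$ a.s., and its increments over $|b-a|\le n^{-\gamma}$ are

$$O(n^{(1-\gamma)/2+\xi+\epsilon})\quad\text{a.s.},\tag{1.3}$$

where $n^\xi$ measures the size of the integrand. To apply this to (1.2), they insert weights that suppress both tails at the level $n^{-\lambda}$. A score with singularities of order $\theta$ then gives $\xi=(3+\theta)\lambda$. At distance $n^{-1/2}$ from $\beta$, the bound (1.3) always exceeds $n^{1/4}$.

Tsiatis [13] proved asymptotic linearity of rank statistics truncated at a fixed point, and Nan, Kalbfleisch and Yu [10] extended this by empirical process methods. Ying [15] treated the commonly used statistics on the whole line, with error $o(n^{1/2}+n|b-\beta|)$. He assumed bounded censoring densities and a moment condition, which Jin and Ying [6] later dispensed with. Satten et al. [12] summarize these conditions and study bounded scores based on mid-distribution functions.

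Unbounded scores are classical for complete data [1, 7]. For censored rank tests, where uniformity in $b$ is not needed, see [2, 5]. For the one-sample Kaplan–Meier estimator on a fixed interval, a linear representation with remainder nearly $n^{-1}$ is given in [9]. We know of no earlier remainder bound of that order that is uniform in $b$ and valid on the whole line. Nor do we know of an asymptotic linearity theorem for (1.2) with power singularities in $\psi$ and no tail weights.

Section 2 gives two inequalities, which already yield the theorem of [8] without its conditions on censoring and moments. Section 3 contains our main result, Theorem 2. It concerns integrands that are smooth functions of the Kaplan–Meier estimator, the risk fraction and the risk-set mean. It identifies the error in the approximation of [8] up to a remainder of order $n^\theta$ times logarithms, and Theorem 3 shows that this order is optimal. Section 4 treats $S_n$ and the rank estimator.

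Our method follows Dudley's idea [3, 4] of differentiating statistical functionals by means of the Love–Young inequality [16]; see [11] for counting processes. We use a truncated form of that inequality at the critical exponent 2, applied separately at each scale of the two tails.

Throughout, $C$ denotes a constant that may change from line to line, and $\bar E g=n^{-1}\sum_{i\le n}Eg(\xi_i)$ for observations $\xi_i$. Whenever (1.1) is assumed, we subtract $\beta'x_i$ from $y_i$ and $t_i$, so that $\beta=0$.

## 2. RELATIVE DEVIATIONS AND OSCILLATIONS OF EMPIRICAL-TYPE PROCESSES

In this section we isolate the single probabilistic fact needed for the main theorem and derive an integral inequality from it. By a *law* we mean a distribution $P$ of $(Z,\delta,v)\in\mathbb R\times\{0,1\}\times[0,1]$. It determines four measures on the line:

$$H(I)=P(Z\in I),\quad H^v(I)=E[v;Z\in I],\quad N(I)=E[\delta;Z\in I],\quad N^v(I)=E[\delta v;Z\in I].$$

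Quantities belonging to a second law $Q$ carry a hat. We write $N^*$ for either $N$ or $N^v$, and put $M=\hat N-N$ and $M^*=\hat N^*-N^*$.

We call $P$ and $Q$ *$\varepsilon$-close* if $|\hat m(I)^{1/2}-m(I)^{1/2}|\le\varepsilon^{1/2}$ for each of the four measures $m$ and every interval $I$, singletons included. In that case

$$|\hat m(I)-m(I)|\le2\sqrt{\varepsilon m(I)}+\varepsilon,\qquad \hat m(I)\le2m(I)+2\varepsilon.\tag{2.1}$$

Let $\xi_i=(z_i,\delta_i,x_i,v_i)$, $i\le n$, be any independent vectors with $\delta_i\in\{0,1\}$, $x_i\in\mathbb R^d$ and $v_i\in[0,1]$. Let $\hat P_b$ be the empirical law of the triples $(z_i-b'x_i,\delta_i,v_i)$, and let $P_b$ be their average law. The next lemma is a form of the relative deviation inequality of Vapnik and Chervonenkis [14]. We include the proof because the $\xi_i$ need not be identically distributed.

**LEMMA 1.** *Let $\mathcal G$ consist of the functions $m1_A(z,x)$, where $m\in\{1,v,\delta,\delta v\}$ and $A$ is an intersection of at most two open or closed half-spaces of $\mathbb R^{d+1}$. There is an absolute constant $C_0$ such that, for $n\ge2$ and $\alpha>0$, with probability at least $1-\exp(-\alpha)$,*

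$$\sup_{g\in\mathcal G}\Big|\Big(n^{-1}\sum g(\xi_i)\Big)^{1/2}-(\bar Eg)^{1/2}\Big|\le\varepsilon^{1/2},\qquad\varepsilon=1\wedge\frac{C_0(d\log n+\alpha)}n.\tag{2.2}$$

*On this event $P_b$ and $\hat P_b$ are $\varepsilon$-close for every $b\in\mathbb R^d$.*

**Proof.** Write $g_i=g(\xi_i)$ and $\bar g=n^{-1}\sum g_i$, and let primes refer to an independent copy of the sample. Since $\operatorname{Var}\bar g'\le\bar Eg/n$, we have $E(\sqrt{\bar g'}-\sqrt{\bar Eg})^2\le1/n$. By Chebyshev's inequality, the probability that the supremum exceeds $a+2n^{-1/2}$ is therefore at most $\frac43P\{\sup_g|\sqrt{\bar g}-\sqrt{\bar g'}|>a\}$.

The inequality $|\sqrt{\bar g}-\sqrt{\bar g'}|>a$ implies $|\sum(g_i-g_i')|>a\{n\sum(g_i+g_i')\}^{1/2}$. Exchange $\xi_i$ and $\xi_i'$ at random. By Hoeffding's inequality, the last event has conditional probability at most $2\exp(-na^2/2)$. By Sauer's lemma, $\mathcal G$ has at most $4(2n+1)^{2d+4}$ restrictions to $2n$ points. A union bound gives (2.2). ∎

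For a function $D$ on an interval $B$ and a number $m\ge1$, define

$$\|D\|_{B,m}=\sup_B|D|+\sup\,k^{-1/2}\sum_{j=1}^k\operatorname{osc}(D;I_j).$$

The second supremum is over $k\le m$ and disjoint intervals $I_1,\dots,I_k\subset B$. This norm is submultiplicative. Writing $\operatorname{TV}$ for total variation on $B$, we have

$$\|D\|_{B,m}\le\sup|D|+\min\Big\{\operatorname{TV}(D),\ 2\sqrt m\sup|D|,\ \sqrt{2\operatorname{TV}(D)\sup|D|}\Big\}.\tag{2.3}$$

We shall also use the elementary bound

$$\Big|\int_BD\,d\nu\Big|\le C\{\sup|D|+\operatorname{TV}(D)\}\sup_{I\subset B}|\nu(I)|\tag{2.4}$$

for finite signed measures $\nu$. It holds because the level sets of a monotone function are intervals.

**LEMMA 2.** *Let $P$ and $Q$ be $\varepsilon$-close, with $N$ atomless. If $B$ is an interval, $q\ge N(B)\vee\varepsilon$, and $D$ is a bounded Borel function, then*

$$\Big|\int_BD\,dM^*\Big|\le C\sqrt{\varepsilon q}\,\log(2q/\varepsilon)\,\|D\|_{B,q/\varepsilon}.$$

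**Proof.** Put $k=\lfloor\log_2(q/\varepsilon)\rfloor$. Repeated bisection gives nested partitions $\Pi_0,\dots,\Pi_k$ of $B$, where $\Pi_l$ has at most $2^l$ intervals, each of $N$-mass at most $q2^{-l}$. By (2.1), $|M^*(I)|\le3\sqrt{\varepsilon q}\,2^{-l/2}$ for $I\in\Pi_l$. Moreover $\sum_{I\in\Pi_l}\operatorname{osc}(D;I)\le2^{l/2}\|D\|$.

Choose points $s_I\in I$ and let $\Sigma_l=\sum_{I\in\Pi_l}D(s_I)M^*(I)$. Then $|\Sigma_0|$ and each $|\Sigma_{l+1}-\Sigma_l|$ are at most $C\sqrt{\varepsilon q}\,\|D\|$. Finally, $(N+\hat N)(I)\le8\varepsilon$ for $I\in\Pi_k$. Hence the integral differs from $\Sigma_k$ by at most $8\varepsilon2^{k/2}\|D\|\le8\sqrt{\varepsilon q}\,\|D\|$. ∎

**COROLLARY 1.** *Assume (1.1) with $|x_i|\le1$ and an error density $f$ of bounded variation, and let $v_i$ be a function of $x_i$. On the event (2.2), let $\varepsilon\le h\le1$ and $|a-b|\le h$. Let $U_a,U_b,u_a,u_b$ be Borel functions, put $D_c=U_c-u_c$, and suppose that for $c=a,b$,*

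$$\sup|U_c|+\operatorname{TV}(U_c)\le\varrho,\quad|D_c|\le\varrho\sqrt\varepsilon,\quad|D_b-D_a|\le\varrho\sqrt{\varepsilon h},\quad|u_b-u_a|\le\varrho h.$$

*Then $\mathcal E_c=\int_{-\infty}^\tau U_c\,d\hat N_c^*-\int_{-\infty}^\tau u_c\,dN_c^*$ satisfies, uniformly in $\tau$,*

$$|\mathcal E_a|\le C\varrho\sqrt\varepsilon,\qquad|\mathcal E_b-\mathcal E_a|\le C\varrho\sqrt{\varepsilon h}\log(2/\varepsilon).$$

**Proof.** The first bound follows from (2.1) and (2.4). For the second, write $\mathcal E_b-\mathcal E_a$ as

$$\int(U_b-U_a)\,dM_b^*+\int U_a\,d(M_b^*-M_a^*)+\int(D_b-D_a)\,dN_b^*+\int D_a\,d(N_b^*-N_a^*).$$

The first term is covered by Lemma 2 with $q=1$, since $\|U_b-U_a\|\le C\varrho\sqrt h$ by (2.3). The sets $\{z-b'x\le s\}$ and $\{z-a'x\le s\}$ differ by two wedges, each of which has uncensored mass at most $h\sup f$. Thus (2.2) and (2.4) cover the second term. The third is immediate. For the fourth, $f1_{(-\infty,t]}$ has variation bounded uniformly in $t$, so $N_b^*-N_a^*$ has total variation norm at most $Ch$. ∎

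For $\varrho=n^{\xi+\epsilon}$, $h=n^{-\gamma}$ and $\alpha=2\log n$, the hypotheses follow from (A1)–(A4) of [8]. Theorem 2 of [8] therefore holds without its conditions (2.13) and (2.14). To improve on the exponent in (1.3), we now use the structure of the integrand.

## 3. LINEARIZATION OF STOCHASTIC INTEGRALS OF EMPIRICAL-TYPE PROCESSES

In this section we expand the integrals about an arbitrary law and then show that the remainder has the correct order. For a law $P$, put

$$Y(s)=H[s,\infty),\quad X(s)=H^v[s,\infty),\quad N(s)=N(-\infty,s],\quad q(s)=N(s)\wedge Y(s).$$

Where $Y>0$, let $\mu=X/Y$ and $\Lambda(s)=\int_{(-\infty,s]}dN/Y$. Let $G=1-F$ be the product integral of $1-d\Lambda$, and put $F^\circ(s)=\{F(s-)+F(s)\}/2$. We study

$$T(P;\tau)=\int_{(-\infty,\tau]}U\,dN^*,\qquad U=\Phi(F^\circ,Y,\mu),\qquad\tau\le\infty.\tag{3.1}$$

Here $\Phi$ is twice continuously differentiable on $(0,1)\times(0,1]\times[0,1]$ and satisfies, for some $0\le\theta<1$,

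$$|\partial_1^i\partial_2^j\partial_3^k\Phi(u_1,u_2,u_3)|\le\frac{\min(u_1,1-u_1,u_2)^{-\theta}}{\{u_1(1-u_1)\}^i\,u_2^j},\qquad i+j+k\le2.\tag{3.2}$$

For example, let $v$ be a coordinate of $x$ rescaled to $[0,1]$. Up to the scale factor, that coordinate of $S_n(b)/n$ is the difference of the integrals $T(\hat P_b;\infty)$ given by $(\Phi,N^*)=(\psi(u_1),N^v)$ and $(\psi(u_1)u_3,N)$.

Now suppose that $N$ is atomless and that $Q$ is $\varepsilon$-close to $P$. For a constant $K$, let $J$ be the interval $\{q\ge K\varepsilon\}$. On $J$ define

$$\dot\Lambda(s)=\int_{(-\infty,s]}\frac{dM-(\hat Y-Y)\,d\Lambda}Y,\qquad\dot\mu=\frac{\hat X-X-\mu(\hat Y-Y)}Y,$$

$$\dot U=\partial_1\Phi\cdot G\dot\Lambda+\partial_2\Phi\cdot(\hat Y-Y)+\partial_3\Phi\cdot\dot\mu,$$

with the derivatives evaluated at $(F,Y,\mu)$. The linear term of the expansion is

$$\dot T(\tau)=\int_{J\cap(-\infty,\tau]}(U\,dM^*+\dot U\,dN^*).\tag{3.3}$$

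It is linear in $Q-P$. Put $R(\varepsilon)=\varepsilon^{1-\theta}$ if $\theta>0$, and $R(\varepsilon)=\varepsilon\log^2(2/\varepsilon)$ if $\theta=0$.

**THEOREM 1.** *For $\kappa>0$ and $0\le\theta<1$ there are constants $K=K(\kappa)\ge16$ and $C=C(\kappa,\theta)$ with the following property. Let $P$ and $Q$ be $\varepsilon$-close, where $0<\varepsilon\le1$. Let $N$ be atomless with $N(\mathbb R)\ge\kappa$, and let $\Phi$ satisfy (3.2). Then*

$$\sup_\tau|T(Q;\tau)-T(P;\tau)-\dot T(\tau)|\le CR(\varepsilon).\tag{3.4}$$

*If $\theta<1/2$, then also $\sup_\tau|\dot T(\tau)|\le C\sqrt\varepsilon$.*

**Proof.** *Step 1: the tails.* For any law, $Y(s)$ is the product integral of $1-dH/Y$ over $(-\infty,s)$. Hence $G(s-)\ge Y(s)$. Since $dF=G(s-)\,dN/Y$, it follows that $F(s)\ge N(s)$. Therefore $|U|\le(q/2)^{-\theta}$.

Also $N\{q\le c\}\le2c$ for every $c>0$. Consequently $\int_Aq^{-\theta}dN\le CN(A)^{1-\theta}$ for Borel sets $A$, and in particular (3.1) is well defined.

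The complement of $J$ is the union of two intervals, each of $N$-mass at most $K\varepsilon$. By (2.1),

$$N(J^c)+\hat N(J^c)\le CK\varepsilon.\tag{3.5}$$

Applying the preceding bounds to $P$ and to $Q$ separately, we see that $J^c$ contributes at most $C(K\varepsilon)^{1-\theta}$ to (3.4).

*Step 2: blocks.* In Steps 2–4 we assume only $K\ge16$, and the constants do not depend on $K$. Since $N(s)+Y(s)\ge\kappa$, we have $N(s)\vee Y(s)\ge\kappa/2$. If $N(s)\le\kappa/2$, then $F(s)\le\Lambda(s)\le2N(s)/\kappa$. Thus in all cases

$$N(s)\le F(s)\le2N(s)/\kappa.\tag{3.6}$$

Partition $J$ into the intervals

$$B=\{s\in J:\ N_B/2<N(s)\le N_B,\ \ Y_B/2<Y(s)\le Y_B\},\qquad N_B,Y_B\in\{1,\tfrac12,\tfrac14,\dots\}.$$

Put $q_B=N_B\wedge Y_B$. Each value of $q_B$ occurs for at most $C$ nonempty blocks, and

$$N(B)\le q_B,\qquad H(B)\le Y_B,\qquad K\varepsilon\le q_B\le CN_BY_B.\tag{3.7}$$

Fix a block, and write $\eta=\varepsilon/q_B$ and $\|\cdot\|=\|\cdot\|_{B,1/\eta}$. Wherever $Y\ge K\varepsilon$, closeness gives $Y/2\le\hat Y\le2Y$. By (2.1), $|\hat Y-Y|\le3Y_B\sqrt\eta$ on $B$. By (2.1) and the Cauchy–Schwarz inequality, the oscillations of $\hat Y-Y$ over $k\le1/\eta$ disjoint subintervals sum to at most

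$$2\sqrt{\varepsilon kY_B}+k\varepsilon\le3Y_B\sqrt{k\eta}.$$

The same bounds hold for $\hat X-X$. The functions $Y_B/Y$, $Y_B/\hat Y$ and $\mu$ have supremum and variation at most $C$ on $B$. Since $\hat\mu-\mu=\dot\mu Y/\hat Y$, submultiplicativity gives

$$\|\hat Y-Y\|/Y_B+Y_B\|1/\hat Y-1/Y\|+\|\hat\mu-\mu\|\le C\sqrt\eta,\qquad|\hat\mu-\mu-\dot\mu|\le C\eta.\tag{3.8}$$

The derivation of (3.8) used only that $Y_B/2<Y\le Y_B$ on the interval and that $K\varepsilon\le q_B\le Y_B$.

*Step 3: the cumulative hazard.* For $s\in B$,

$$(\hat\Lambda-\Lambda-\dot\Lambda)(s)=\int_{(-\infty,s]}\Big(\frac1{\hat Y}-\frac1Y\Big)dM+\int_{(-\infty,s]}\frac{(\hat Y-Y)^2}{\hat YY^2}\,dN.\tag{3.9}$$

Split $(-\infty,s]$ into the intervals $I_l$, $l\ge0$, on which $c_l/2<Y\le c_l$, where $c_l=2^lY_B\le1$. Put $q_l=N_B\wedge c_l$. Then $N(I_l)\le q_l$ and $q_B\le q_l\le2^lq_B$, and (3.8) applies on $I_l$ with $c_l,q_l$ in place of $Y_B,q_B$.

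By Lemma 2, $I_l$ contributes at most $C(\varepsilon/c_l)\log(2q_l/\varepsilon)$ to the first integral in (3.9). It contributes at most $C\varepsilon/c_l$ to the second. By (2.4) and (3.8), it contributes at most $C\sqrt{\varepsilon q_l}/c_l$ to $\dot\Lambda(s)$. Summing over $l$ and using $q_B/Y_B\le CN_B$, we get

$$|\dot\Lambda|\le CN_B\sqrt\eta,\qquad|\hat\Lambda-\Lambda-\dot\Lambda|\le CN_B\,\eta\log(2/\eta)\quad\text{on }B.\tag{3.10}$$

Next, $d(\hat\Lambda-\Lambda)=dM/\hat Y+(1/\hat Y-1/Y)\,dN$. For an interval $I\subset B$ this gives

$$\operatorname{osc}(\hat\Lambda-\Lambda;I)\le CY_B^{-1}\{\sqrt{\varepsilon N(I)}+\varepsilon+\sqrt\eta\,N(I)\}.$$

Over $k\le1/\eta$ disjoint intervals these bounds sum to at most $C\sqrt{k\eta}\,q_B/Y_B$. Together with (3.10), this yields

$$\|\hat\Lambda-\Lambda\|\le CN_B\sqrt\eta.\tag{3.11}$$

*Step 4: the product integral.* Since $N$ is atomless, every atom of $\hat N$ has mass at most $\varepsilon$. Up to any $s\in B$, the jumps of $\hat\Lambda$ are therefore at most $2\varepsilon/Y\le1/8$. The sum of their squares is at most

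$$\varepsilon\int_{(-\infty,s]}\hat Y^{-2}\,d\hat N\le C\varepsilon\sum_lq_l/c_l^2\le C\varepsilon/Y_B.$$

Expanding the logarithm of the product, and allowing for the half jump at $s$, we obtain

$$|\log(1-\hat F^\circ)+\hat\Lambda|\le C\varepsilon/Y_B\le CN_B\eta\quad\text{on }B.$$

Let $\Theta=-\log(1-\hat F^\circ)-\Lambda$. By (2.3), (3.10) and (3.11), we have $\|\Theta\|\le CN_B\sqrt\eta$ and $|\Theta-\dot\Lambda|\le CN_B\eta\log(2/\eta)$.

Since $\Lambda$ increases by at most 2 on $B$, the function $G=\exp(-\Lambda)$ is comparable there to $G_B=\sup_BG$. Put $\sigma_B=N_BG_B$, which is comparable to $FG$ by (3.6). The identity $\hat F^\circ-F=G\{1-\exp(-\Theta)\}$ now gives

$$\|\hat F^\circ-F\|\le C\sigma_B\sqrt\eta,\qquad|\hat F^\circ-F-G\dot\Lambda|\le C\sigma_B\,\eta\log(2/\eta).\tag{3.12}$$

As $\eta\le1/K$, we can fix $K=K(\kappa)$ so that $|\hat F^\circ-F|\le FG/2$ on $J$.

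*Step 5: the integrand.* On $B$ consider

$$V=(F/\sigma_B,\ Y/Y_B,\ \mu),\qquad\hat V=(\hat F^\circ/\sigma_B,\ \hat Y/Y_B,\ \hat\mu).$$

The components of $V$ have variation at most $C$. For the first component this follows from $dF=G\,dN/Y$ and (3.7). By (3.8) and (3.12), the components of $\hat V-V$ have norm at most $C\sqrt\eta$.

Before rescaling, all values of $V$ and $\hat V$ lie in the convex set

$$\{u_1\ge N_B/4,\quad1-u_1\ge\exp(-2)G_B/2,\quad u_2\ge Y_B/4\}.$$

Let $\tilde\Phi$ denote $\Phi$ in the rescaled variables. Since $G_B\ge Y_B/2$, condition (3.2) bounds $\tilde\Phi$ and its first two derivatives on this set by $Cq_B^{-\theta}$. Write

$$\hat U-U=\sum_{j=1}^3(\hat V_j-V_j)\int_0^1\partial_j\tilde\Phi\big(V+a(\hat V-V)\big)\,da.$$

Each of the three integrals has norm at most $Cq_B^{-\theta}$, because $\partial_j\tilde\Phi$ is Lipschitz. Using also Taylor's formula, (3.8) and (3.12), we find

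$$\|\hat U-U\|\le Cq_B^{-\theta}\sqrt\eta,\qquad|\hat U-U-\dot U|\le Cq_B^{-\theta}\eta\log(2/\eta).$$

The contribution of $B'=B\cap(-\infty,\tau]$ to the remainder in (3.4) is

$$\int_{B'}(\hat U-U)\,dM^*+\int_{B'}(\hat U-U-\dot U)\,dN^*.$$

By Lemma 2 and (3.7), its absolute value is at most $C\varepsilon q_B^{-\theta}\log(2q_B/\varepsilon)$. Summing over the dyadic values $q_B\in[K\varepsilon,1]$ proves (3.4).

Finally, (2.4) and $|\dot U|\le Cq_B^{-\theta}\sqrt\eta$ show that $B'$ contributes at most $C\sqrt\varepsilon\,q_B^{1/2-\theta}$ to $\dot T$. These bounds sum to $C\sqrt\varepsilon$ when $\theta<1/2$. ∎

Lemma 1 and Theorem 1 together give our main result. It does not assume the model (1.1).

**THEOREM 2.** *Let $(z_i,\delta_i,x_i,v_i)$, $i\le n$, be independent, with $n\ge2$ and $v_i\in[0,1]$. Assume that $\bar E\delta\ge\kappa>0$ and that $P(\delta_i=1,\ z_i-b'x_i=s)=0$ for all $i,b,s$. Let $\dot T_b$ be (3.3) for $P=P_b$ and $Q=\hat P_b$, with $\varepsilon$ as in (2.2). Then, with probability at least $1-\exp(-\alpha)$, simultaneously for all $b\in\mathbb R^d$, all $\tau\le\infty$ and all $\Phi$ satisfying (3.2),*

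$$n\big|T(\hat P_b;\tau)-T(P_b;\tau)-\dot T_b(\tau)\big|\le\begin{cases}C\,n^\theta(d\log n+\alpha)^{1-\theta},&0<\theta<1,\\ C\,(d\log n+\alpha)\log^2n,&\theta=0.\end{cases}\tag{3.13}$$

*If $\theta<1/2$, then on the same event $n|\dot T_b(\tau)|\le C\{n(d\log n+\alpha)\}^{1/2}$. The constant $C$ depends only on $\kappa$ and $\theta$.*

For nonrandom $\Phi$, $b$ and $\tau$, the term $n\dot T_b(\tau)$ is a sum of $n$ independent, bounded, centered variables. In the model (1.1), the condition on atoms holds whenever the error distribution is continuous. For fixed $d$, taking $\alpha=2\log n$ shows that the remainder is almost surely $O(r_n)$, where

$$r_n=n^\theta\log^{1-\theta}n\quad(\theta>0),\qquad r_n=\log^3n\quad(\theta=0).\tag{3.14}$$

We next show that no other choice of centering or linear term does better.

**THEOREM 3.** *Let the $z_i$ be i.i.d. with a continuous distribution, let $\delta_i=1$, and let the $x_i$ be independent fair $\{0,1\}$ variables, independent of the $z_i$. Take $\psi(u)=(1-u)^{-\theta}$ with $0\le\theta<1$. There is $c=c(\theta)>0$ such that, for even $n$, integers $1\le k\le n/4$ and any Borel functions $g_1,\dots,g_n$,*

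$$P\Big\{\Big|S_n(0)-\sum_{i=1}^ng_i(z_i,x_i)\Big|\ge c\,n^\theta k^{1-\theta}\Big\}\ge2^{-7k-2}.$$

**Proof.** Let $x_{(j)}$ be the covariate of the $j$th largest observation. Then $S_n(0)=\sum_ja_jx_{(j)}$, where

$$a_j=w_j-\sum_{l=j}^nw_l/l,\qquad w_j=\{n/(j-\tfrac12)\}^\theta.$$

With $u=1/(j+\frac12)$ we have $w_{j+1}/w_j=(1-u)^\theta\ge(1-u)\{1+(1-\theta)u\}$. Hence

$$a_{j+1}-a_j=w_{j+1}-w_j+w_j/j\ge2(1-\theta)w_j/(9j).$$

It follows that $a_{j+k}-a_j\ge c_1(n/k)^\theta$ for $j\le k$, where $c_1=c_1(\theta)>0$.

Take four independent half-samples $\mathcal A,\mathcal A',\mathcal B,\mathcal B'$ of size $n/2$. Writing $S$ for $S_n(0)$ computed from two of them, form

$$W=S(\mathcal A,\mathcal B')-S(\mathcal A,\mathcal B)-S(\mathcal A',\mathcal B')+S(\mathcal A',\mathcal B).$$

With probability at least $8^{-2k}$, the $k$ largest of the $2n$ observations lie in $\mathcal B'$ and the next $k$ lie in $\mathcal A$. In that case, changing the covariates of these $k$ members of $\mathcal A$ from all 0 to all 1 changes $W$ by $\sum_{j\le k}(a_{j+k}-a_j)$. Each of the two configurations has probability $2^{-k}$. Thus $|W|\ge c_1n^\theta k^{1-\theta}/2$ with probability at least $2^{-7k}$.

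Subtracting $\sum g_i$ from $S$ leaves $W$ unchanged. On this event, one of four identically distributed remainders therefore has absolute value at least $c_1n^\theta k^{1-\theta}/8$. ∎

Taking $k=\lfloor\alpha/10\rfloor$ shows that, for $\theta>0$, large $n$ and $d\log n\le\alpha\le n$, the bound (3.13) is sharp up to its constant. For $\theta=0$ it is sharp up to the factor $\log^2n$, which we do not claim to be necessary. Taking $k=1$ shows that the power $n^\theta$ cannot be lowered even in probability and at a single $b$.

## 4. APPLICATIONS TO CENSORED RANK ESTIMATORS

In this section we return to (1.1), with $d$ fixed and $\beta=0$. Now $F=1-G$ denotes the error distribution function, $f$ its density, $\lambda=f/G$ and $\Lambda=-\log G$. We put $p=F\wedge G$, and integrals involving these functions are taken over $\{p>0\}$. Assume that

$$f\text{ is absolutely continuous},\quad\mathcal I=\int f'^2/f<\infty,\quad|x_i|\le1,\quad\liminf_n\bar E\delta>0.\tag{4.1}$$

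Assume also that $\psi$ is twice continuously differentiable and that, for some $0\le\theta<1/2$,

$$|\psi^{(k)}(u)|\le C\{u(1-u)\}^{-\theta-k},\qquad k=0,1,2.\tag{4.2}$$

This is the growth condition of Chernoff and Savage [1]. It covers the unbounded score that is efficient for normal errors.

Suppressing the dependence on $n$, define

$$\Gamma_b(s)=\bar E1\{t-b'x\ge s\},\qquad\mu_b(s)=\bar E[x1\{t-b'x\ge s\}]/\Gamma_b(s),$$

with $\mu_b=0$ where $\Gamma_b=0$. Further, let

$$V_b(s)=\bar E[\{x-\mu_b(s)\}x'1\{t-b'x\ge s\}],$$

$$A_n=\int\psi(F)V_0\,(f'+\lambda f)\,ds,\qquad\Sigma_n=\int\psi(F)^2V_0\,dF.$$

Put $\Delta_n(b)=S_n(b)-S_n(0)-nA_nb$ and $h_n=(n^{-1}\log n)^{1/2}$.

**THEOREM 4.** *Assume (4.1) and (4.2), and define $r_n$ by (3.14).*

(i) *For every sequence $d_n\downarrow0$,*
$$\sup_{|b|\le d_n}\frac{|\Delta_n(b)|}{n^{1/2}+n|b|}\to0\quad\text{a.s.}$$

(ii) *Suppose also that $f'$ has a version of locally bounded variation on $\{p>0\}$ with $\int p^{-\theta}|df'|<\infty$. Then for every $c>0$,*
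$$\sup_{|b|\le ch_n}|\Delta_n(b)|=O(r_n+n^{1/4}\log^{3/4}n)\quad\text{a.s.}$$

(iii) *If, in addition, $\Gamma_0^{1/2}$ is Lipschitz uniformly in $n$, then the bound in* (ii) *improves to $O(r_n)$.*

Parts (i) and (ii) allow arbitrary censoring distributions. The condition in (ii) holds for normal, logistic, extreme-value and double exponential errors. The condition in (iii) holds if the $t_i$ have densities with uniformly bounded Fisher information.

**Proof.** We begin with some consequences of (4.1). The Cauchy–Schwarz inequality gives $f\le(\mathcal Ip)^{1/2}$. Hence $\sqrt G$ and $\sqrt p$ are Lipschitz with constant $\sqrt{\mathcal I}/2$. Hardy's inequality and its dual state that the two operators

$$g\mapsto G(s)^{-1}\int_s^\infty g\,dF,\qquad g\mapsto\int_{-\infty}^sg\,d\Lambda\tag{4.3}$$

have norm at most 2 on $L^2(F)$. Applied to $f'/f$, the first gives $\lambda\in L^2(F)$. Consequently

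$$\int_{p<c}p^{-\theta}(|f'|+\lambda f)\,ds\le Cc^{1/2-\theta}.\tag{4.4}$$

Let $h$ range over the numbers $2^kh_n\le h_0$, $k\ge0$, and put $\varepsilon=K_1h^2$. Here $K_1\ge\mathcal I$ is a large constant, and $h_0$ is a small constant chosen after $K_1$. Throughout the proof $|b|\le h$. Let $J_0$ be the compact interval $\{p\ge\varepsilon\}$, and let $w=\psi(F)1_{J_0}$. The Lipschitz property gives

$$p(s)/4\le p(s+a)\le9p(s)/4\qquad(s\in J_0,\ |a|\le h).\tag{4.5}$$

Put $L=\varepsilon^{-\theta}$ if $\theta>0$, and $L=\log(2/\varepsilon)$ if $\theta=0$. Then

$$\int_{J_0}p^{-\theta}d\Lambda\le CL,\qquad\int_{p\ge\varepsilon/4}p^{-2\theta-1}dF\le CL^2,\qquad\varepsilon L\le CR(\varepsilon).\tag{4.6}$$

*Step 1: reduction to a sum.* We take the marks $v=(1+x^{(j)})/2$, one coordinate at a time. Rather than expanding about $P_b$, we expand about the average law $P_b^0$ of

$$\big(e\wedge(t-b'x),\ 1\{e\le t-b'x\},\ v\big).$$

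The law $P_b$ is obtained from this one by replacing $e$ with $e-b'x$. Since $\|\sqrt{f(\cdot+a)}-\sqrt f\|_2\le|a|\sqrt{\mathcal I}/2$, the triangle inequality in $L^2$ shows that the two laws are $\mathcal Ih^2/4$-close. By Lemma 1, almost surely for all large $n$, the laws $P_b^0$ and $\hat P_b$ are $\varepsilon$-close for all $h$ and $b$ under consideration. For small $h_0$, the uncensored mass of $P_b^0$ is bounded away from zero. Thus Theorem 1 applies.

Under $P_b^0$ we have $Y=G\Gamma_b$ and $dN=\Gamma_b\,dF$, so the product-limit distribution is $F$. The mean of $x$ is $\mu_b(s)$ both in the risk set at $s$ and among failures at $s$. In the difference of the two integrals that form $S_n$, the nonrandom terms therefore cancel, as do the terms containing $\psi'$. What remains of (3.3) is the sample average of

$$\varphi_b=\delta\,w(z-b'x)\{x-\mu_b(z-b'x)\}-\int_{-\infty}^{z-b'x}w\,(x-\mu_b)\,d\Lambda,$$

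except that $J$ stands in place of $J_0$.

Now $J\subset J_0$, because $q\le p$. By (3.5), (4.6) and $\hat Y\le2Y+2\varepsilon$, replacing $J$ by $J_0$ costs at most

$$C\int_{J_0\setminus J}p^{-\theta}(d\hat N+\hat Y\,d\Lambda)\le C\varepsilon L.$$

Hence, uniformly in $|b|\le h$,

$$\Big|S_n(b)-\sum_{i=1}^n\varphi_b(\xi_i)\Big|\le CnR(\varepsilon),\qquad|\varphi_b|\le CL.\tag{4.7}$$

*Step 2: the mean.* Let $|b-c|\le r$ and $|a|\le r$, and put $W_{c,r}(s)=\Gamma_c(s-2r)-\Gamma_c(s+2r)$. The events $\{t-b'x\ge s-a\}$ and $\{t-c'x\ge s\}$ differ on a set of average probability at most $W_{c,r}(s)$. Therefore

$$|\mu_b(s-a)-\mu_c(s)|\le2g_{c,r}(s),\qquad g_{c,r}=1\wedge(W_{c,r}/\Gamma_c),\tag{4.8}$$

where $g_{c,r}=1$ if $\Gamma_c=0$. In the same way, $|V_b-V_0|\le CW_{0,h}$. Define

$$D(s)=\Gamma_0(s-2h)^{1/2}-\Gamma_0(s+2h)^{1/2},\qquad\omega^2=\int p^{-2\theta}D^2\,dF.$$

Since $W_{0,h}\le D(2\Gamma_0^{1/2}+D)$, we have

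$$D^2\le W_{0,h}\le2D,\qquad g_{0,h}\Gamma_0^{1/2}\le3D.\tag{4.9}$$

Conditioning on $(x,t)$ gives

$$\bar E\varphi_b=\bar E\int w(s)\{x-\mu_b(s)\}1\{t-b'x\ge s\}\{f(s+b'x)-\lambda(s)G(s+b'x)\}\,ds.$$

In particular $\bar E\varphi_0=0$. With $a=b'x$, the last factor equals $a(f'+\lambda f)(s)+R_1-\lambda(s)R_2$, where

$$R_1=f(s+a)-f(s)-af'(s),\qquad R_2=G(s+a)-G(s)+af(s).$$

The leading part contributes $\{\int wV_b(f'+\lambda f)\,ds\}b$. By (4.4), (4.9) and the Cauchy–Schwarz inequality, this differs from $A_nb$ by at most $Ch(\varepsilon^{1/2-\theta}+\omega)$.

Next, $|R_2|\le h\int_{s-h}^{s+h}|f'|$ and $\lambda\le Cp^{-1/2}$. By (4.5) and (4.6), the contribution of $R_2$ is at most

$$Ch^2\int_{p\ge\varepsilon/4}p^{-\theta-1/2}|f'|\,ds\le C\varepsilon L.$$

The contribution of $R_1$ is at most $C|b|\rho(h)$, where

$$\rho(h)=\sup_{|a|\le h}\int_{J_0}p(s)^{-\theta}|f'(s+a)-f'(s)|\,ds.$$

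Altogether,

$$|\bar E\varphi_b-A_nb|\le C\{\varepsilon L+h\omega+|b|\rho(h)\}.\tag{4.10}$$

*Step 3: the fluctuations.* With $Z=z-c'x$ and $a=(b-c)'x$, write $\varphi_b-\varphi_c=T_1+T_2+T_3+T_4$, where

$$T_1=\delta\{w(Z-a)-w(Z)\}\{x-\mu_b(Z-a)\},\qquad T_2=\delta w(Z)\{\mu_c(Z)-\mu_b(Z-a)\},$$

$$T_3=\int_{Z-a}^Zw\,(x-\mu_b)\,d\Lambda,\qquad T_4=\int_{-\infty}^Zw\,(\mu_b-\mu_c)\,d\Lambda.$$

First take $c=0$. If $p(e)\ge4\varepsilon$, the segment from $e$ to $e-a$ lies in $J_0$, and $|T_1|\le Chp(e)^{-\theta-1/2}$. The complementary event has probability at most $8\varepsilon$, and on it $|T_1|\le C\varepsilon^{-\theta}$.

On $J_0$ we have $|w|\lambda\le CG^{-\theta-1/2}$. Also $G(s)\ge\frac49\{\varepsilon\vee G(e)\}$ for $s\in J_0$ with $s\le e+h$. Hence $|T_3|\le Ch\{\varepsilon\vee G(e)\}^{-\theta-1/2}$. It follows that

$$\bar E(|T_1|^2+|T_3|^2)\le C\varepsilon L^2.\tag{4.11}$$

By (4.8), and by the dual Hardy inequality (4.3) applied conditionally on $t$,

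$$\bar E(|T_2|^2+|T_4|^2)\le C\int w^2g_{0,h}^2\Gamma_0\,dF\le C\omega^2.$$

Choose an $r$-net of the ball $|b|\le h$ with $r=n^{-4}$ and at most $Cn^{4d}$ points. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\Big|n^{-1}\sum_{i=1}^n(\varphi_b-\varphi_0)(\xi_i)-\bar E\varphi_b\Big|\le C\{h_n(\omega+\sqrt\varepsilon L)+h_n^2L\}\le C(h\omega+\varepsilon L)\tag{4.12}$$

at every net point and for each of the $O(\log n)$ values of $h$.

Now let $c$ be a net point and $|b-c|\le r$. The same decomposition shows that $|\varphi_b-\varphi_c|\le\Psi_c$, where $\Psi_c$ is the minimum of $CL$ and

$$\frac C\varepsilon\Big[r+\delta1\{\operatorname{dist}(Z,\partial J_0)\le r\}+\delta g_{c,r}(Z)+\int_{-\infty}^Zg_{c,r}(s)\,ds\Big].$$

The average subdensity of $Z$ on $\{\delta=1\}$ is at most $\Gamma_c\sup f$. Also $\bar E1\{Z\ge s\}\le\Gamma_c(s)$ and $\int W_{c,r}\,ds\le4r$. Thus $\bar E\Psi_c\le Cr/\varepsilon\le Cn^{-3}$. A second application of Bernstein's inequality gives $n^{-1}\sum\Psi_c(\xi_i)\le C\varepsilon L$ for all $c$ and $h$, almost surely for large $n$. So (4.12) extends to the whole ball.

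*Step 4: conclusion.* By (4.7), (4.10) and (4.12), almost surely for all large $n$, all $h$ and all $|b|\le h$,

$$|\Delta_n(b)|\le Cn\{R(\varepsilon)+h\omega+|b|\rho(h)\}.\tag{4.13}$$

By (4.9), $\omega^2\le\sup_t\int_{|s-t|\le2h}p^{-2\theta}dF$. The set $\{p<h^2\}$ contributes at most $Ch^{2-4\theta}$. Elsewhere $p^{-2\theta}f\le C(1+h^{1-4\theta})$. Hence

$$h\omega\le C(h^{3/2}+h^{2-2\theta}).\tag{4.14}$$

Furthermore, $\rho(h)\to0$ as $h\to0$. Indeed, for fixed $c>0$, the part of the integral over $\{p\ge c\}$ tends to zero by continuity of translation in $L^1$. The rest is at most $Cc^{1/2-\theta}$ by (4.4) and (4.5).

For a given $b$, use the smallest admissible $h\ge|b|$, so that $h\le2|b|\vee h_n$. Since $R(\varepsilon)+h\omega\le Ch^{1+\gamma}$ for some $\gamma>0$, part (i) follows from (4.13).

Under the hypothesis of (ii), Fubini's theorem and (4.5) give $\rho(h)\le Ch$. Then (4.13) and (4.14) prove (ii). Under the hypothesis of (iii), $D\le Ch$ and so $\omega\le Ch$, which proves (iii). ∎

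The power $n^{1/4}$ in (ii) cannot be removed. Take $d=1$, $\psi\equiv1$, logistic errors, fair signs $x_i=\pm1$, $t_i\equiv0$, $b=n^{-1/2}$ and $h=h_n$. Then $\mu_0=0$ and $\mu_b=-1_{(-b,b]}$. For large $n$ this gives $T_2=1\{x=-1,\ -2b<e\le0\}$ and $|T_4|\le Cb$. By (4.7) and (4.11),

$$n^{-1/4}\{S_n(b)-S_n(0)-n\bar E\varphi_b\}$$

is asymptotically normal with variance $f(0)>0$. No nonrandom centering of $S_n(b)-S_n(0)$ can therefore leave an error $o_P(n^{1/4})$.

We turn finally to the estimator. Since $S_n$ need not be monotone, we define it locally. Let $\zeta_{ni}$ be $\varphi_0(\xi_i)$ with $w$ replaced by the untruncated function $\psi(F)$.

**COROLLARY 2.** *Assume (4.1) and (4.2), and suppose that $A_n^{-1}$ exists and is bounded for large $n$. There is $r>0$ such that any measurable minimizer $\hat\beta_n$ of $|S_n(b)|$ over $|b-\beta|\le r$ satisfies $\hat\beta_n-\beta=O(h_n)$ a.s. and*

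$$\hat\beta_n-\beta=-A_n^{-1}n^{-1}\sum_{i=1}^n\zeta_{ni}+o_P(n^{-1/2}).$$

*The remainder is $O_P\{r_n/n+(n^{-1}\log n)^{3/4}\}$ under the hypothesis of Theorem 4(ii), and $O_P(r_n/n)$ under those of Theorem 4(iii). If $A_n\to A$ and $\Sigma_n\to\Sigma$, then $n^{1/2}(\hat\beta_n-\beta)$ is asymptotically normal with mean zero and covariance $A^{-1}\Sigma A^{-1}$.*

**Proof.** Minimizers exist because $S_n$ takes finitely many values. Put $b_n=-A_n^{-1}S_n(0)/n$, which is $O(h_n)$ a.s. by Theorem 2. Since $|S_n(\hat\beta_n)|\le|S_n(b_n)|=|\Delta_n(b_n)|$ for large $n$,

$$n|A_n(\hat\beta_n-b_n)|\le|\Delta_n(b_n)|+|\Delta_n(\hat\beta_n)|.\tag{4.15}$$

Given $\gamma>0$, (4.13) shows that $|\Delta_n(b)|\le\gamma n(|b|+h_n)$ on $|b|\le r$, if $r$ is small and $n$ is large. Taking $\gamma$ small in (4.15) yields $\hat\beta_n=O(h_n)$ a.s. Theorem 4 and (4.15) then give $\hat\beta_n-b_n=o(n^{-1/2}+|b_n|)$ a.s. In cases (ii) and (iii) they give the stated rates for this difference.

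By (4.7) with $h=h_n$, we have $S_n(0)=\sum\varphi_0(\xi_i)+O(r_n)$ a.s. The variables $\zeta_{ni}$ and $\varphi_0(\xi_i)$ are integrals with respect to the compensated counting process of the $i$th observation. They are therefore centered, $\sum\operatorname{Cov}\zeta_{ni}=n\Sigma_n$, and

$$E\Big|\sum_{i=1}^n\{\zeta_{ni}-\varphi_0(\xi_i)\}\Big|^2\le Cn\int_{p<\varepsilon}p^{-2\theta}dF\le Cr_n^2.$$

This proves the representations. Lastly, $|\zeta_{ni}|\le2|\psi(F(e_i))|+2\int_{-\infty}^{e_i}|\psi(F)|\,d\Lambda$. These bounds are i.i.d. and square integrable by (4.3), so Lindeberg's condition holds. ∎

## REFERENCES

[1] Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29**, 972–994.

[2] Cuzick, J. (1985). Asymptotic properties of censored linear rank tests. *Ann. Statist.* **13**, 133–141.

[3] Dudley, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20**, 1968–1982.

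[4] Dudley, R. M. (1994). The order of the remainder in derivatives of composition and inverse operators for $p$-variation norms. *Ann. Statist.* **22**, 1–20.

[5] Gu, M. G., Lai, T. L. and Lan, K. K. G. (1991). Rank tests based on censored data and their sequential analogues. *Amer. J. Math. Management Sci.* **11**, 147–176.

[6] Jin, Z. and Ying, Z. (2004). Asymptotic theory in rank estimation for AFT model under fixed censorship. In *Parametric and Semiparametric Models with Applications to Reliability, Survival Analysis, and Quality of Life*. Birkhäuser, Boston.

[7] Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.* **40**, 1889–1900.

[8] Lai, T. L. and Ying, Z. (1987). Stochastic integrals of empirical-type processes with applications to censored regression. Technical Report No. 1, Department of Statistics, Stanford University. Also *J. Multivariate Anal.* **27** (1988), 334–358.

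[9] Major, P. and Rejtő, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* **16**, 1113–1132.

[10] Nan, B., Kalbfleisch, J. D. and Yu, M. (2009). Asymptotic theory for the semiparametric accelerated failure time model with missing data. *Ann. Statist.* **37**, 2351–2376.

[11] Overgaard, M. (2019). Counting processes in $p$-variation with applications to recurrent events. arXiv:1903.04296.

[12] Satten, G. A., Li, M., Zhao, N. and Strawderman, R. L. (2026). R-estimation with right-censored data. arXiv:2601.06685.

[13] Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. *Ann. Statist.* **18**, 354–372.

[14] Vapnik, V. N. and Chervonenkis, A. Ya. (1974). *Theory of Pattern Recognition*. Nauka, Moscow.

[15] Ying, Z. (1993). A large sample study of rank estimation for censored regression data. *Ann. Statist.* **21**, 76–99.

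[16] Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67**, 251–282.
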